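\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{\Alph{cond}}
\newcommand{\R}{\mathbb R}
\newcommand{\hl}{\widehat\lambda_n}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The exact range of limit distributions of degenerate V- and U-statistics with an estimated parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the estimation of a location parameter can move the limit distribution of a degenerate V- or U-statistic whose kernel is bounded but not smooth. Suppose the estimator has Lipschitz constant $\kappa\sqrt n$ in the maximum norm. Then every limit distribution function $G$ of the square root of the normalized V-statistic satisfies $|G-G_0|\le cG'$, where $G_0$ is the classical limit and $c$ is an explicit multiple of $\kappa$. For rough kernels, every solution of this inequality occurs. The largest one adds an independent exponential variable to the classical limit.
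\end{abstract}

{\small\textbf{keywords:} degenerate V-statistics, estimated parameters, overfitting, goodness-of-fit}

\textbf{MSC(2020):} 62E20, 62G20, 60F05

\section{Introduction}

Many goodness-of-fit statistics are squared norms of V-statistics into which an estimator of a nuisance parameter has been inserted. Their limit distributions are found by linearizing the expectation of the kernel in the parameter. This presumes that the estimator does not exploit the fine structure of the kernel at the observed points.

Following Sukhatme \cite{S}, Randles \cite{R} justified the method for non-degenerate U-statistics, and de Wet and Randles \cite{DR} for degenerate ones of order two. Arcones \cite{Ar} and Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} treated higher orders. The kernel in \cite{CMO} need not be differentiable, but its expected oscillation over a ball of parameters of radius $d$ must be $O(d)$. Empirical process theory replaces this by Donsker or entropy conditions. Van der Vaart and Wellner \cite{VW} remark that these seem nearly optimal unless more is known about the estimator or the kernel.

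Such conditions can be avoided by changing the procedure, through Le Cam's discretization or sample splitting (see \cite{K}, and \cite{AW} for a related treatment of residual-based statistics). When the estimator is a sample mean, conditional limit theorems such as those of \cite{H} offer another route. Chen, Syrgkanis and Austern \cite{CSA} use the stability of the estimator, and show by an example that some assumption is needed. Their condition concerns the fitted kernel, and it fails already for the indicator of a half-line centred at the sample mean.

These works give conditions under which the classical limit is correct. Here we ask \emph{which limits are possible when the oscillation condition of \cite{CMO} is dropped}. We answer this for bounded kernels and one location or scale parameter, which is the setting of both examples in \cite{CMO}. Vector parameters and unbounded kernels are not treated.

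The answer depends on the factor $\Lambda_n$ by which the estimator can amplify rounding errors in the data. For the mean, the median and every other monotone equivariant estimator, $\Lambda_n=1$.
\begin{itemize}
\item If $\Lambda_n=o(\sqrt n)$, the classical limit holds for every bounded Borel function of the residuals.
\item If $\Lambda_n\sim\kappa\sqrt n$, all limits solve the differential inequality \eqref{ineq} below. For rough kernels all its solutions are limits, even for estimators within $e^{-n}$ of the sample mean.
\item If $\Lambda_n/\sqrt n\to\infty$, every distribution on $[0,\infty]$ can be the limit.
\end{itemize}
In effect, the estimator is exactly as strong as an adversary who replaces observations one at a time and is stopped after a geometric number of moves with mean about $\Lambda_n/2$.

The inequality is proved by integration by parts in the observations, the device behind Stein's risk formula \cite{St}. The converse superposes sawtooth perturbations on ever finer scales, in the spirit of \cite{Al}.

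We now fix the notation. Let $X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from the density $f(\cdot-\lambda)$. We take the true value to be $\lambda=0$. Let $M$ be a finite measure on $\R$ and $H=L^2(M)$. We regard a kernel $g(x_1,\dots,x_m,t;\gamma)$, symmetric in $x_1,\dots,x_m$, as a map $g_\gamma:\R^m\to H$. The V-statistic of order $2m$ studied in \cite{CMO} is $V_n(\hl)$, where
\[
V_n(\gamma)=\Big\|\frac1{n^m}\sum_{j_1,\dots,j_m=1}^n g_\gamma(X_{j_1},\dots,X_{j_m})\Big\|^2 .
\]

\section{Main results}

We impose one condition each on the density, the kernel and the estimator.

\begin{cond}\label{A}
The density $f$ is absolutely continuous, and $s=-f'/f$ satisfies $Es^2(X_1)<\infty$.
\end{cond}

\begin{cond}\label{B}
The map $(x,\gamma)\mapsto g_\gamma(x)\in H$ is bounded and Borel, and $E\|(g_\gamma-g_0)(X_1,\dots,X_m)\|^2\to0$ as $\gamma\to0$. The mean $\mu(\gamma)=Eg_\gamma(X_1,\dots,X_m)$ vanishes at $0$ and has a derivative $\dot\mu\in H$ there.
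\end{cond}

\begin{cond}\label{C}
The estimator is equivariant, that is, $\hl(x_1+a,\dots,x_n+a)=\hl(x)+a$, and
\[
|\hl(x)-\hl(y)|\le\Lambda_n\max_i|x_i-y_i|,\qquad x,y\in\R^n .
\]
Moreover $\hl=n^{-1}\sum_i\alpha(X_i)+o_P(n^{-1/2})$, where $E\alpha(X_1)=0$ and $E\alpha^2(X_1)<\infty$.
\end{cond}

Put $\xi(x)=mEg_0(x,X_2,\dots,X_m)$. Condition \ref{B} holds for every bounded, centred Borel function of the residuals, $g_\gamma(x)=g_0(x_1-\gamma,\dots,x_m-\gamma)$. Indeed, translation is continuous in measure, and $\gamma\mapsto\prod_jf(x_j+\gamma)$ is differentiable in $L^1(\R^m)$ because $f'\in L^1$. In this case
\begin{equation}\label{mudot}
\dot\mu=-E\,\xi(X_1)s(X_1).
\end{equation}

Let $(\cW,A)$ be a centred Gaussian element of $H\times\R$ with the covariance of $(\xi(X_1),\alpha(X_1))$, and let $\cZ=\cW+A\dot\mu$. The limit obtained in \cite{CMO}, written there as $\binom{2m}2\sum_k\upsilon_k^*Z_k^2$, is the law of $\|\cZ\|^2$. Let $G_0$ be the distribution function of $\|\cZ\|$. For $c\ge0$, let $\cG_c$ be the set of distribution functions $G$ of laws on $[0,\infty)$ such that
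\begin{equation}\label{ineq}
|G(z)-G_0(z)|\le c\,G'(z)\quad\text{for almost all }z .
\end{equation}
Equivalently, $|G-G_0|\,dz\le c\,dG$ as measures. The influence of a single observation is measured by
\[
D=m\sup\|g_\gamma(x_1,x_2,\dots,x_m)-g_\gamma(x_1',x_2,\dots,x_m)\|,
\]
the supremum being over all arguments and all $\gamma$. Throughout, $\cE$ is a standard exponential variable independent of everything else.

\begin{theorem}\label{upper}
Let Conditions \ref{A}--\ref{C} hold with $\Lambda_n/\sqrt n\to\kappa<\infty$, and put $c=\kappa D/2$. Then the sequence $(nV_n(\hl))^{1/2}$ is tight, and each of its subsequential limits $G$ belongs to $\cG_c$. In particular,
\begin{equation}\label{order}
P\{\|\cZ\|+c\cE\le z\}\le G(z)\le P\{(\|\cZ\|-c\cE)_+\le z\}.
\end{equation}
If $\kappa=0$, then $nV_n(\hl)\overset{d}{\to}\|\cZ\|^2$.
\end{theorem}

We derive this from a statement about general statistics with bounded differences.

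\begin{lemma}\label{general}
Let Conditions \ref{A}--\ref{C} hold, and let $R_n:\R^n\times\R\to\R$ be Borel functions with the following properties.
\begin{enumerate}
\item[(i)] Changing one coordinate of $x$ changes $R_n(x,u)$ by at most $d_n$, where $d_n=O(n^{-1/2})$ and $\Lambda_nd_n/2\to c<\infty$.
\item[(ii)] For some continuous $\rho:H\times\R\to\R$ and each fixed $u$,
\[
R_n(X,u)=\rho\Big(n^{-1/2}\sum_i\xi(X_i),u\Big)+o_P(1).
\]
\end{enumerate}
Then $\widehat R_n=R_n(X,\sqrt n\,\hl)$ is tight. Each subsequential limit $G$ satisfies $|G-G_\rho|\,dz\le c\,dG$, where $G_\rho$ is the distribution function of $\rho(\cW,A)$.
\end{lemma}

\begin{proof}
We find a functional of the estimator that is insensitive to small perturbations. We then evaluate it at $\hl$ and at a nearby randomized estimator.

\emph{Step 1: integration by parts.} Let $\tau:\R^n\to\R$ be Lipschitz. Let $\psi(x,u)$ be bounded, independent of $x_i$, and zero for $u$ outside a bounded interval. Then
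\begin{equation}\label{parts}
E\big[\psi(X,\tau(X))\,\partial_i\tau(X)\big]=E\Big[s(X_i)\int_{-\infty}^{\tau(X)}\psi(X,u)\,du\Big].
\end{equation}
For continuous $\psi$ this is integration by parts in $x_i$, since the inner integral is bounded and Lipschitz in $x_i$, and $f$ vanishes at $\pm\infty$. With $u$ restricted to a bounded open interval, both sides are integrals of $\psi$ against finite signed measures in the variables $((x_j)_{j\ne i},u)$. These measures therefore coincide, and \eqref{parts} holds for all universally measurable $\psi$ of this kind.

Put
\[
R_{n,i}(x,u)=\tfrac12\Big(\sup_{x_i}R_n(x,u)+\inf_{x_i}R_n(x,u)\Big).
\]
This function is universally measurable, because projections of Borel sets are. It does not depend on $x_i$, and $|R_{n,i}-R_n|\le d_n/2$.

Fix $K>0$ and $\varphi\in C^2(\R)$ with $\varphi,\varphi',\varphi''$ bounded. Define
\[
J_n(\tau)=E\Big[I\{|\tau|\le K\}\frac1{\sqrt n}\sum_i\partial_i\tau\;\varphi(R_{n,i}(X,\tau))\Big],
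\]
where $\tau=\tau(X)$. By \eqref{parts},
\[
J_n(\tau)=E\int_{-K}^KI\{u<\tau\}\frac1{\sqrt n}\sum_is(X_i)\varphi(R_{n,i}(X,u))\,du .
\]
For every $u$, the normalized sum in the last integral is bounded in absolute value by
\[
\|\varphi\|_\infty\Big|\frac1{\sqrt n}\sum_is(X_i)\Big|+\|\varphi'\|_\infty\frac{d_n}{\sqrt n}\sum_i|s(X_i)| .
\]
Since $Es(X_1)=0$ and $d_n=O(n^{-1/2})$, these variables are bounded in $L^2$. Hence, with $C$ independent of $n$ and $K$,
\begin{equation}\label{stable}
|J_n(\tau)-J_n(\tau')|\le C\big(E\min(|\tau-\tau'|,2K)^2\big)^{1/2}.
\end{equation}

\emph{Step 2: the given estimator.} Let $T_n=\sqrt n\,\hl$ and $w_i=\partial_i\hl$. By Condition \ref{C}, almost everywhere $\sum_iw_i=1$ and $\sum_i|w_i|\le\Lambda_n$. Taylor's formula gives
\[
\Big|\sum_iw_i\varphi(R_{n,i})-\varphi(R_n)\Big|\le\frac{\Lambda_nd_n}2|\varphi'(R_n)|+\Lambda_nd_n^2\|\varphi''\|_\infty .
\]
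Therefore
\begin{equation}\label{given}
|J_n(T_n)-E\varphi(\widehat R_n)|\le cE|\varphi'(\widehat R_n)|+\|\varphi\|_\infty P\{|T_n|>K\}+o(1).
\end{equation}

\emph{Step 3: a randomized estimator.} Let $\eps>0$. Choose a bounded smooth $\beta$ with bounded derivative such that $E\beta(X_1)=0$ and $E(\beta-\alpha)^2(X_1)\le\eps^2$. Put
\[
B_n=n^{-1/2}\sum_i\beta(X_i),\qquad T_n'=B_n+\eps Z,
\]
where $Z$ is an independent standard normal variable. Step 1 applies conditionally on $Z$. Averaging over $Z$ in \eqref{stable} and using Condition \ref{C}, we get
\begin{equation}\label{close}
\limsup_n|J_n(T_n)-J_n(T_n')|\le2C\eps .
\end{equation}

The weights $n^{-1/2}\partial_iT_n'=\beta'(X_i)/n$ have a bounded absolute sum, and their sum converges to $b_\beta=E\beta'(X_1)=E\beta(X_1)s(X_1)$. With $p_\eps$ the density of $\eps Z$, it follows that
\[
J_n(T_n')=b_\beta\int_{-K}^KE\big[p_\eps(u-B_n)\,\varphi(R_n(X,u))\big]\,du+o(1).
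\]
Here $u$ is no longer random. By (ii), the central limit theorem in $H\times\R$ and dominated convergence,
\begin{equation}\label{random}
J_n(T_n')\to b_\beta\,E\big[I\{|A'|\le K\}\,\varphi(\rho(\cW,A'))\big],
\end{equation}
where $(\cW,A')$ is centred Gaussian with the covariance of $(\xi(X_1),\beta(X_1)+\eps Z)$.

\emph{Step 4: conclusion.} Combine \eqref{given}--\eqref{random}, let $K\to\infty$, and then let $\eps\to0$. With $b=E\alpha(X_1)s(X_1)$, we obtain
\begin{equation}\label{stein}
\limsup_n\Big(\Big|E\varphi(\widehat R_n)-b\int\varphi\,dG_\rho\Big|-cE|\varphi'(\widehat R_n)|\Big)\le0 .
\end{equation}
Taking $\varphi\equiv1$ shows that $b=1$.

The functions $\varphi(z)=(1+e^{(a\pm z)/(2c+1)})^{-1}$ satisfy $c|\varphi'|\le\varphi/2$. For them \eqref{stein} gives $\limsup_nE\varphi(\widehat R_n)\le2\int\varphi\,dG_\rho$, which tends to zero as $a\to\infty$. This proves tightness.

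Finally, let $G$ be a subsequential limit. For all smooth compactly supported $\varphi'$, \eqref{stein} yields
\[
\Big|\int\varphi'\,(G_\rho-G)\,dz\Big|\le c\int|\varphi'|\,dG .
\]
This is the asserted inequality between measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $R_n(X,u)=(nV_n(u/\sqrt n))^{1/2}$. Counted with multiplicity, an index occurs $mn^{m-1}$ times among the $m$-tuples. Hence (i) holds with $d_n=D/\sqrt n$.

To check (ii), fix $u$ and put $\gamma=u/\sqrt n$. Tuples with repeated indices contribute $O(n^{-1/2})$ to $n^{1/2-m}\sum g_\gamma$. The same normalized sum over distinct indices, with kernel $g_\gamma-g_0-\mu(\gamma)$, has second moment at most $m^2E\|g_\gamma-g_0\|^2\to0$, since only overlapping pairs of tuples contribute. Hoeffding's projection for the kernel $g_0$ now gives
\[
n^{1/2-m}\sum_{j_1,\dots,j_m}g_\gamma(X_{j_1},\dots,X_{j_m})=n^{-1/2}\sum_i\xi(X_i)+u\dot\mu+o_P(1).
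\]
So (ii) holds with $\rho(w,u)=\|w+u\dot\mu\|$. Lemma \ref{general} gives tightness and \eqref{ineq}.

If $c=0$, then $G=G_0$. If $c>0$, then \eqref{ineq} implies
\[
d(e^{z/c}G)\ge c^{-1}e^{z/c}G_0\,dz,\qquad d(e^{-z/c}G)\ge-c^{-1}e^{-z/c}G_0\,dz .
\]
Integrating the first inequality over $(-\infty,z]$ and the second over $(z,\infty)$ gives \eqref{order}.
\end{proof}

\subsection{Every solution is a limit}

Let $h:\R\to H$ be a Borel function with values in a closed ball of centre $o$ and diameter $D>0$. We call $h$ \emph{rough} if, for each unit vector $e$ and each $\eps>0$, the set
\begin{equation}\label{Oe}
O_e=\{x:\|h(x)-o-De/2\|<\eps\}
\end{equation}
meets every interval in a set of positive measure.

Such functions are plentiful. Place disjoint nowhere dense compact sets of positive measure in the rational intervals, infinitely many in each. Grouping them gives countably many disjoint sets, of arbitrarily small total measure, each meeting every interval in positive measure. Any Borel function with values in the ball becomes rough if we assign to these sets a dense sequence of points of the sphere.

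Let $h$ be rough with $Eh(X_1)=0$, and for any $m$ put
\begin{equation}\label{roughkernel}
g_\gamma(x_1,\dots,x_m)=\frac1m\sum_{j=1}^mh(x_j-\gamma).
\end{equation}
This kernel satisfies Condition \ref{B}, and the two meanings of $D$ agree.

\begin{theorem}\label{converse}
Let Condition \ref{A} hold, with $EX_1=0$ and $EX_1^2<\infty$. Take the kernel \eqref{roughkernel} and $\alpha(x)=x$. Let $\Lambda_n\ge1$ satisfy $\Lambda_n/\sqrt n\to\kappa\in(0,\infty)$, put $c=\kappa D/2$, and let $0<\delta_n=o(n^{-1/2})$ be arbitrary. Then for every $G\in\cG_c$ there are permutation invariant estimators satisfying Condition \ref{C} such that
\[
|\hl-\bar X|\le\delta_n\qquad\text{and}\qquad (nV_n(\hl))^{1/2}\overset{d}{\to}G .
\]
If $\kappa=\infty$, the same holds for every distribution on $[0,\infty]$.
\end{theorem}

Both bounds in \eqref{order} satisfy \eqref{ineq} with equality, so both are attained. The kernel depends neither on $n$ nor on $G$.

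The next lemma constructs an estimator that moves chosen residuals into chosen sets, one after another. By a \emph{tube} we mean a set $\{x\in\R^n:(x_i-\bar x)_i\in\mathcal K\}$ with $\mathcal K$ compact. Almost every $a$ is a Lebesgue point of $h$, that is,
\[
\eta^{-1}\int_{|y|\le\eta}\|h(a+y)-h(a)\|\,dy\to0\quad\text{as }\eta\to0 .
\]
For $0<q<1$, let $N_q$ be a random variable with $P\{N_q\ge l\}=(1-q)^l$ for $l=0,1,\dots$.

\begin{lemma}\label{capture}
Fix $n\ge3$, $0<q<1$ and $\delta>0$. Let $Y$ have a density on $\R^n$, and let $K_0$ be a tube with $P\{Y\in K_0\}>0$. Let $i_1,\dots,i_k$ be distinct indices, and let $S_1,\dots,S_k$ be dense subsets of $\R$ consisting of Lebesgue points of $h$. Then there are an equivariant $\theta:\R^n\to\R$ and a Borel function $N:K_0\to\{0,\dots,k\}$ with the following properties.
\begin{enumerate}
\item[(a)] The function $\theta$ is $(2/q)$-Lipschitz in the maximum norm, $|\theta(x)-\bar x|\le\delta$ everywhere, and $\theta(x)=\bar x$ outside the $\delta$-neighbourhood of $K_0$.
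\item[(b)] Given $Y\in K_0$, the law of $N=N(Y)$ is within $\delta$ of that of $\min(N_q,k)$ in total variation.
\item[(c)] Given $Y\in K_0$, the following holds with probability at least $1-\delta$. For each $l\le N$, the point $h(Y_{i_l}-\theta(Y))$ is within $\delta$ of the set $h(S_l)$. For each $i\notin\{i_l:l\le N+1\}$, the point $h(Y_i-\theta(Y))$ is within $\delta$ of $h(Y_i-\bar Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $i_l=l$. Starting from $\theta_0(x)=\bar x$, we construct equivariant $(2/q)$-Lipschitz functions $\theta_l$ and tubes $K_0\supset K_1\supset\dots\supset K_k$. For $l\ge1$, the residual $x_l-\theta_l(x)$ will be locally constant near $K_l$, with values in $S_l$.

\emph{The $l$th step.} Choose a Lipschitz function $\chi$ of the distance to $K_{l-1}$, with values in $[0,1]$, which equals $1$ near $K_{l-1}$. Take its support so close to $K_{l-1}$ that it lies in the $\delta$-neighbourhood of $K_0$ and, if $l\ge2$, in the open set where $x_{l-1}-\theta_{l-1}$ is locally constant. We can also make $P\{\chi(Y)>0,\ Y\notin K_{l-1}\}$ as small as we wish.

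Next take a small $\eta>0$ and points $a_j\in S_l$, $j\in\mathbb Z$, with $|a_j-j\eta|\le\eta^2$. Let $\sigma$ be the continuous staircase that equals $a_j$ on $[j\eta,(j+1-q)\eta]$ and is linear between these intervals. Its slopes are $0$ and $1/q+O(\eta)$. The sawtooth $\Delta(v)=v-\sigma(v)$ satisfies $|\Delta|\le2\eta$. With $v=x_l-\theta_{l-1}(x)$, put
\[
\theta_l=\theta_{l-1}+\chi\,\Delta(v),\qquad
K_l=\{x\in K_{l-1}:v/\eta\in\mathbb Z+[\eta,1-q-\eta]\}.
\]
Then $\theta_l$ is equivariant and $K_l$ is a tube. Near $K_l$ we have $x_l-\theta_l=\sigma(v)$, which is locally constant with values in $S_l$.

\emph{The Lipschitz constant.} This constant is the essential supremum of the $\ell^1$-norm of the gradient. Off the support of $\chi$ nothing has changed. On the support, $\|\nabla\theta_{l-1}\|_1=1$ and
\[
\nabla\theta_l=(1-\chi)\nabla\theta_{l-1}+\chi\big(\sigma'(v)\nabla\theta_{l-1}+(1-\sigma'(v))\nabla x_l\big)+\Delta(v)\nabla\chi .
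\]
Hence $\|\nabla\theta_l\|_1\le2/q-1+O(\eta)\le2/q$ for small $\eta$. The constants do not accumulate, because each step acts only where the previous gradient has norm one.

\emph{The effect of the step.} We work on the event $Y\in K_{l-1}$ and let $\eta\to0$. There $\theta_{l-1}=\bar Y$ if $l=1$. Otherwise $\theta_{l-1}=Y_{l-1}-a$, where by compactness $a$ takes finitely many values in $S_{l-1}$. In both cases $v$ has an absolutely continuous law on this event, so
\begin{equation}\label{survive}
P\{Y\in K_l\}\to(1-q)P\{Y\in K_{l-1}\}.
\end{equation}
For $i\ne l$, the residual $r=Y_i-\theta_{l-1}$ becomes $r-\Delta(v)$. We claim that
\begin{equation}\label{keep}
h(r-\Delta(v))-h(r)\overset{P}{\to}0 .
\end{equation}
If $i\ne l-1$, the pair $(r,v)$ has an absolutely continuous law, and \eqref{keep} follows from the continuity of translation in $L^1_{\rm loc}$.

If $i=l-1$, then $r=a$ is a Lebesgue point. On a bounded interval $J$, the function $\Delta$ has $O(1/\eta)$ linear pieces, and their slopes are bounded away from zero. Thus
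\[
\int_J\|h(a-\Delta(v))-h(a)\|\,dv\le\frac C\eta\int_{|y|\le2\eta}\|h(a+y)-h(a)\|\,dy\to0,
\]
which proves \eqref{keep} in this case too.

\emph{Conclusion.} Put $\theta=\theta_k$ and $N(x)=\max\{l:x\in K_l\}$. On $K_l$, step $l$ puts the $l$th value of $h$ into $h(S_l)$. On $K_{l-1}$ it leaves the other values almost unchanged, by \eqref{keep}. Outside $K_{l-1}$ it has no effect, except on an event of arbitrarily small probability. There are only $k$ steps, so (a)--(c) follow from this and \eqref{survive} if at each step we choose first $\chi$ and then $\eta$ to make the errors small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Suppose first that $\kappa<\infty$. By a diagonal argument, it suffices to find estimators with the stated properties for which the upper limit of the L\'evy--Prokhorov distance to $G$ is arbitrarily small. For small $n$ we use $\bar X$.

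\emph{Step 1: $G$ is approximately the law of a flow stopped at an exponential time.} Symmetrize $G$ and $G_0$ about the origin and convolve both with the same centred normal law. Call the results $\widetilde G$ and $\widetilde G_0$. Both operations preserve the inequality $|G-G_0|\,dz\le c\,dG$. Hence
\[
b=\frac{\widetilde G_0-\widetilde G}{c\,\widetilde G'}
\]
is smooth and odd, and $|b|\le1$. Let $\zeta_t(z)$ be the flow of the equation $\dot z=b(z)$. It is odd and increasing in $z$, and $1$-Lipschitz in $t$. Since $\widetilde G_0=\widetilde G+cb\widetilde G'$, a variable $\widetilde Z\sim\widetilde G_0$ satisfies
\[
P\{\zeta_{c\cE}(\widetilde Z)\le z\}=\int_0^\infty e^{-t}\widetilde G_0(\zeta_{-ct}(z))\,dt
=-\int_0^\infty\frac d{dt}\Big(e^{-t}\widetilde G(\zeta_{-ct}(z))\Big)dt=\widetilde G(z).
\]

A rough function is not almost everywhere linear on any interval. So $\cZ$ is not identically zero, and $\|\cZ\|$ has a density. As the variance of the smoothing law tends to zero, the law of $|\widetilde Z|$ therefore tends to that of $\|\cZ\|$ in total variation. Since $\zeta_t(|z|)=|\zeta_t(z)|$, the law of $\zeta_{c\cE}(\|\cZ\|)$ tends to $G$. It remains to approximate this law for a fixed flow $\zeta$.

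\emph{Step 2: the starting configuration.} Put $W_n(\gamma)=n^{-1/2}\sum_ih(X_i-\gamma)$, so that $nV_n(\gamma)=\|W_n(\gamma)\|^2$. Fix $0<\eps<D/2$ in \eqref{Oe} and let $k=\lfloor\sqrt{n/\eps}\rfloor$. Let $z_n$ be $\|W_n(\bar X)\|$ rounded down to a multiple of $1/n$. We apply Theorem \ref{upper} three times to the sample mean, for which $\kappa=0$.
\begin{itemize}
\item With the kernel $h$, it gives $z_n\overset d\to\|\cZ\|$.
\item With the projection of $h$ onto the orthogonal complement of a large finite-dimensional subspace, it shows that $W_n(\bar X)$ is close to that subspace with high probability. Hence there is a finite set $\mathcal U$ of unit vectors such that, for large $n$ and with probability at least $1-\eps$, some $e\in\mathcal U$ satisfies $\|W_n(\bar X)-z_ne\|\le\eps$.
\item The sets $O_{\pm e}$, $e\in\mathcal U$, have positive probability. With their centred indicators as kernels, the theorem shows that each of them contains at least $k$ of the residuals $X_i-\bar X$ with probability tending to one.
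\end{itemize}

Let $Y$ be the ordered sample. Consider the number $z_n$, the first suitable $e\in\mathcal U$, and the two index sets $\{i:Y_i-\bar Y\in O_{\pm e}\}$. These are countably valued Borel functions of $(Y_i-\bar Y)_i$. By inner regularity, for large $n$ there are finitely many disjoint tubes, each of positive probability and together of probability at least $1-2\eps$, on each of which these objects are defined and constant and both index sets have at least $k$ elements.

\emph{Step 3: steering.} On each tube choose $e_1,\dots,e_k\in\{e,-e\}$ such that
\[
\Big\|z_ne+\frac D{\sqrt n}\sum_{j\le l}e_j-\zeta_{lD/\sqrt n}(z_n)e\Big\|\le\frac{2D}{\sqrt n},\qquad l\le k .
\]
This is achieved by always stepping towards the path, whose speed is at most one. Choose distinct indices $i_l$ with $Y_{i_l}-\bar Y\in O_{-e_l}$. Let $S_l$ be the set of Lebesgue points of $h$ in $O_{e_l}$, which is dense because $h$ is rough.

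Apply Lemma \ref{capture} to each tube, with $q=2/\Lambda_n$ and with $\delta\le\min(\delta_n,1/n)$ less than a third of the distance between any two tubes. The modifications of $\bar x$ have disjoint supports, so together they define an equivariant $\Lambda_n$-Lipschitz function $\theta$. Sorting is equivariant and $1$-Lipschitz in the maximum norm. Hence $\hl=\theta(Y)$ is permutation invariant, lies within $\delta_n$ of $\bar X$, and satisfies Condition \ref{C}.

By (c), each of the $N$ moved residuals changes $W_n$ by $De_l/\sqrt n$, with an error of at most $(2\eps+\delta)/\sqrt n$. One further residual changes it by at most $D/\sqrt n$, and each of the others by at most $\delta/\sqrt n$. Outside an event of probability at most $2\eps+1/n$, we thus have
\[
\big\|W_n(\hl)-\zeta_{ND/\sqrt n}(z_n)e\big\|\le\eps+2\sqrt\eps+\frac{3D+1}{\sqrt n}.
\]
By (b), up to an error $2\eps+1/n$ in total variation, $(z_n,N)$ is distributed as $(z_n,\min(N_q,k))$ with $N_q$ independent of $z_n$. Finally,
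\[
(z_n,N_qD/\sqrt n)\overset d\to(\|\cZ\|,c\cE),\qquad kD/\sqrt n\to D/\sqrt\eps .
\]
The flow is continuous and preserves $[0,\infty)$, and $\eps$ is arbitrarily small. This completes the proof for finite $\kappa$.

If $\kappa=\infty$, what we have proved applies with every finite $c$. By another diagonal argument, it suffices to show that $\bigcup_c\cG_c$ is weakly dense among the laws on $[0,\infty]$. Mix any compactly supported law with the standard exponential law, giving the latter weight $\eps$. The mixture satisfies $G'\ge\eps e^{-z}$ on $(0,\infty)$. It also satisfies $|G-G_0|\le Ce^{-z}$, because $\|\cZ\|$ has Gaussian tails. So it belongs to $\cG_{C/\eps}$.
\end{proof}

\subsection{U-statistics}

Let $\mathbf j,\mathbf k$ denote $m$-tuples of distinct indices. The U-statistic $U_n(\gamma)$ corresponding to $V_n(\gamma)$ is the average of $\langle g_\gamma(X_{\mathbf j}),g_\gamma(X_{\mathbf k})\rangle$ over disjoint $\mathbf j$ and $\mathbf k$. The estimator cannot disturb the difference between the two statistics.

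\begin{theorem}\label{U}
Under the assumptions of Theorem \ref{upper},
\[
nU_n(\hl)=nV_n(\hl)-E\|\xi(X_1)\|^2+o_P(1).
\]
Hence every subsequential limit of $nU_n(\hl)$ is the law of $R^2-E\|\xi(X_1)\|^2$, where $R\sim G$ for some $G\in\cG_c$. In the setting of Theorem \ref{converse}, all these laws occur.
\end{theorem}

\begin{proof}
We have
\[
\frac{n(n-1)\cdots(n-2m+1)}{n^{2m}}\,nU_n(\gamma)=\Big\|n^{1/2-m}\sum_{\mathbf j}g_\gamma(X_{\mathbf j})\Big\|^2-Q_n(\gamma),
\]
where
\[
Q_n(\gamma)=n^{1-2m}\sum_{\mathbf j\cap\mathbf k\ne\emptyset}\langle g_\gamma(X_{\mathbf j}),g_\gamma(X_{\mathbf k})\rangle .
\]
The norm on the right differs from $(nV_n(\gamma))^{1/2}$ by $O(n^{-1/2})$, uniformly in $\gamma$. Since $nV_n(\hl)$ is tight, it suffices to show that $Q_n(\hl)\overset P\to E\|\xi(X_1)\|^2$.

The sum defining $Q_n$ has $O(n^{2m-1})$ terms, so Condition \ref{B} gives $E|Q_n(u/\sqrt n)-Q_n(0)|\to0$ for each fixed $u$. Pairs with two or more common indices contribute $O(1/n)$ to $Q_n(0)$. There are $(m^2+o(1))n^{2m-1}$ pairs with exactly one common index, and each has expectation $m^{-2}E\|\xi(X_1)\|^2$. By the law of large numbers for U-statistics, $Q_n(0)\overset P\to E\|\xi(X_1)\|^2$.

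Each observation enters $O(n^{2m-2})$ terms of $Q_n$. So Lemma \ref{general} applies to $Q_n(u/\sqrt n)$ with $d_n=O(1/n)$, $c=0$ and constant $\rho$, which gives the claim.
\end{proof}

\section{Application}

The first example shows that the usual estimators need no regularity of the kernel. The second shows what happens to the level of a test at the critical order $\Lambda_n\asymp\sqrt n$.

\subsubsection*{Example 1}

Let $f$ satisfy Condition \ref{A}, and suppose that
\[
\omega_1(X_1,\dots,X_m)\overset d=\omega_2(X_1,\dots,X_m)
\]
for Borel functions $\omega_1,\omega_2$, as in P\'olya's characterization of the normal law. Let $\ell(y,t)$ be any bounded Borel function. Let $g_0$ be the symmetrization of $\ell(\omega_1(x),t)-\ell(\omega_2(x),t)$, and apply it to the residuals. The choice $\ell(y,t)=I\{y<t\}$ gives the statistics of \cite[Section 3]{CMO} with a fixed weight measure, but half-lines may now be replaced by any jointly Borel family of sets.

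Let $\hl$ be equivariant, asymptotically linear and non-decreasing in each observation. Then $\hl(x)\le\hl(y)+\max_i|x_i-y_i|$, so $\Lambda_n=1$. Under the usual conditions for asymptotic linearity, this covers the mean, the median, trimmed means, the Hodges--Lehmann estimator and M-estimators with monotone score. Theorems \ref{upper} and \ref{U}, together with \eqref{mudot}, give
\[
nV_n(\hl)\overset d\to\sum_k\nu_kZ_k^2,\qquad
nU_n(\hl)\overset d\to\sum_k\nu_kZ_k^2-E\|\xi(X_1)\|^2 .
\]
Here the $Z_k$ are independent standard normal variables, and the $\nu_k$ are the eigenvalues of the covariance operator of $\xi(X_1)-\alpha(X_1)E[\xi(X_1)s(X_1)]$. Nothing further has to be verified about $\omega_1$, $\omega_2$, $\ell$ or $M$.

Scale families on $(0,\infty)$ reduce to this case by taking logarithms. The logarithm of an exponential variable has finite Fisher information, and $\log\bar X$ is a monotone equivariant function of the $\log X_i$. So the conclusion also covers exponentiality tests that are scaled by the sample mean.

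\subsubsection*{Example 2}

Let $f$ be the standard normal density. Let $B$ be a Borel set with $P\{X_1\in B\}=1/2$ such that $B$ and its complement both meet every interval in positive measure. Take $H=\R$ and $h=2I_B-1$. Then $h$ is rough with $D=2$, and $nV_n(\hl)$ is Pearson's statistic for the residuals with cells $B$ and $\R\setminus B$. The oscillation of $h$ over every interval equals $2$, so the condition of \cite{CMO} fails.

With the sample mean, Theorem \ref{upper} still gives $nV_n(\bar X)\overset d\to\sigma_0^2Z^2$, where $Z$ is standard normal and $\sigma_0^2=1-(EX_1h(X_1))^2$. The test that rejects when $nV_n>(1.96\,\sigma_0)^2$ has asymptotic level $0.05$.

Now allow all equivariant estimators that lie within $e^{-n}$ of $\bar X$ and have $\Lambda_n\sim\sigma_0\sqrt n$, so that $c=\sigma_0$. The set $\cG_c$ is convex. By Theorems \ref{upper} and \ref{converse}, the asymptotic levels of the same test fill exactly the interval from
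\[
P\{|Z|-\cE>1.96\}\approx0.014\qquad\text{to}\qquad P\{|Z|+\cE>1.96\}\approx0.36 .
\]

\end{document}
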